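# Optimal thin approximations of thin graphical models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of replacing a graphical model $(G,P)$ over a $k$-tree by the closest model $Q$ of smaller treewidth on the same $n$ variables, closeness being measured by the KL-divergence $D(P\|Q)$. Narasimhan and Bilmes [1] gave a polynomial time algorithm for the case where the new graph must be a $(k-1)$-tree contained in $G$. We ask what happens when it need not be a subgraph. We show that for all fixed $2\le j<k$ there is an $\varepsilon>0$ for which it is NP-hard to approximate the optimal divergence at treewidth $j$ within an additive $\varepsilon n$, even for strictly positive binary models. Over a larger alphabet, depending only on $k\ge3$, it is NP-hard for every $0<\delta<1$ to distinguish models that are within $n^\delta$ of treewidth two from models that are $\Omega(n)$ away from treewidth $k-1$. For Gaussian models we obtain an arbitrarily large constant ratio between these two cases.

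## 1 Introduction and Preliminaries

A standard way to make a graphical model cheaper is to delete some of its edges. Kjærulff [2] does so greedily, and Narasimhan and Bilmes [1] use dynamic programming to find the best sub $(k-1)$-tree of a $k$-tree. The best simple model, however, may need edges that the original does not have. Consider $k$ fair bits together with $n-k$ copies of their parity. This distribution factors over the $k$-tree in which the bits form a clique and each copy is joined to all the bits. In a triangulated subgraph of smaller treewidth every clique marginal is uniform, so the divergence is $(n-k)\ln2$. A path through the copies has divergence only $\ln 2$.

It is therefore natural to ask whether the junction tree of the given model also helps in finding good approximations that are not subgraphs. For treewidth one, the algorithm of Chow and Liu [3] needs no help. For treewidth two, Srebro [4] showed that projecting a general empirical distribution is NP-hard, and Karger and Srebro [5] approximate the gain over the independent model within a constant factor for each fixed treewidth. Leland and Choi [6] prove hardness of approximation by any model with tractable marginals, using targets whose own marginals encode satisfiability. Neither hardness result covers a target that is handed to us as a thin junction tree. Indeed, [1] lists bounded treewidth of $G$ among the easy cases of the projection problem.

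We show that, unless P = NP, this remark has to be confined to subgraphs. Already in passing from treewidth three to treewidth two with binary variables, it is NP-hard to come within a small constant *per variable* of the optimum. This order of error is the largest possible, since the independent model has divergence at most $n\ln2$. The range $2\le j<k$ is also the largest possible, since $j=1$ is solved by [3] and $j\ge k$ is trivial. Section 2 contains the combinatorial construction, and Section 3 derives the three theorems from it.

### 1.1 Notation and Terminology

We write $[m]=\{1,\dots,m\}$, and $h$ for entropy in nats (differential entropy for Gaussians). A model is given by its graph and by rational clique tables, or by a rational precision matrix. Let $D_j(P)$ be the minimum of $D(P\|Q)$ over all $Q$ that factor over *some* graph of treewidth at most $j$ on the same variables.

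It suffices to consider triangulated graphs $H$. Such a graph has an ordering in which the earlier neighbors $\mathrm{pa}(X)$ of each vertex $X$ are pairwise adjacent. The best distribution over $H$ is then $P_H=\prod_X P(X\mid \mathrm{pa}(X))$ (see [4, 7]), and

$$D(P\|P_H)=\sum_X h(X\mid\mathrm{pa}(X))-h(P).\tag{1}$$

When both graphs have bounded treewidth, (1) can be evaluated to any fixed accuracy in polynomial time. Hence hardness of estimating $D_j(P)$ implies hardness of finding a nearly optimal $H$.

We use three standard facts about treewidth [8]. First, it does not increase under taking minors. Second, a graph of treewidth at most $j$ has at most $j$ times as many edges as vertices. In particular, for disjoint vertex sets $\mathcal X,\mathcal Y$ in such a graph,

$$\text{if every vertex of }\mathcal X\text{ has at least }j+1\text{ neighbors in }\mathcal Y,\text{ then }|\mathcal X|\le j|\mathcal Y|.\tag{2}$$

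Third, to *eliminate* a vertex with at most two neighbors is to delete it and join its neighbors. If the result has treewidth at most two, then so does the original graph.

## 2 Rewiring Forests

From now on $j\ge2$ is fixed. A *wiring instance* is a forest $B$ without isolated vertices, in which some vertices carry a color from $[c]$, together with a set of *requirements*. Every edge of $B$ is a requirement. The other requirements are *demands* $(v,\tau)$, where $v$ is an uncolored vertex and $\tau$ is a color. A graph $F$ on $V(B)$ *meets* an edge requirement if it contains that edge. It meets the demand $(v,\tau)$ if $v$ has a neighbor of color $\tau$ in $F$. Requirements have positive integer weights, written in unary, with total $W$.

We will show that it is hard to meet almost all of this weight with a graph of small treewidth. The difficulty is that $c$ must be a constant, since colors will have to be communicated through a bounded separator of a graphical model. So a demand cannot name the vertices that it wants as neighbors. We first prove hardness for a problem in which names are allowed. We then express each name through the *sizes* of certain subtrees, and show that a graph of small treewidth can seldom connect subtrees of different sizes.

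### 2.1 Requests with explicit lists

A *list instance* has disjoint sets of *consumers* and *suppliers*, and $M$ *requests*. A request $e$ consists of a consumer $R_e$ and a non-empty list $L_e$ of suppliers. A graph $\Gamma$ on the consumers and suppliers *grants* $e$ if $R_e$ has a neighbor in $L_e$, and *refuses* it otherwise. The instance is *$\Delta$-bounded* if every list has at most $\Delta$ members, and every consumer and supplier occurs in at least one and at most $\Delta$ requests.

We start from Label Cover. An instance is a bipartite graph $(U,E)$ with a map $\pi_{uv}:[q]\to[q]$ for each edge $uv$, where $u$ is the left endpoint. A labeling $\lambda:U\to[q]$ satisfies $uv$ if $\pi_{uv}(\lambda(u))=\lambda(v)$. The PCP theorem [9] and parallel repetition [10], applied to the bounded-occurrence formulas of [11], give the following. For every $\sigma>0$ there are constants $q,d$ such that, on instances with all degrees between $1$ and $d$, it is NP-hard to distinguish whether some labeling satisfies every edge or no labeling satisfies more than $\sigma|E|$ edges.

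**Lemma 1.** *There are constants $\Delta$ and $\gamma>0$, depending only on $j$, for which it is NP-hard to distinguish the following cases for a $\Delta$-bounded list instance.*

- *Yes: some graph of treewidth at most two grants every request.*
- *No: every graph of treewidth at most $j$ refuses at least $\gamma M$ requests.*

*Proof.* Take $\sigma=1/(4j^2)$ and $g=16jqd$. By taking disjoint copies, assume $|U|\ge g$. Split $U$ into $\lceil |U|/g\rceil\le4|E|/g$ groups of size at most $g$, and give each group $q$ new *label vertices*. There are at most $|E|/(4jd)$ label vertices. For $x\in U$ and $a\in[q]$, let $w(x,a)$ be the $a$-th label vertex of the group of $x$. The suppliers are the elements of $U$ and the label vertices.

Create a consumer for each edge $uv$ and each set $J\subseteq[q]$. Its *options* are

$$\{(v,b):b\in J\}\ \cup\ \{(u,a):\pi_{uv}(a)\notin J\}.$$

There are between $1$ and $2q$ options. Associate with the option $(x,a)$ the pair $\{x,w(x,a)\}$. For every way of picking one member from each of its pairs, the consumer makes a request whose list consists of the picked members. All of these requests are granted if and only if the consumer is adjacent to both members of some pair. The instance is $\Delta$-bounded for a constant $\Delta$, and $M\le8^q|E|$.

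Suppose that $\lambda$ satisfies every edge. Then each consumer has an option of the form $(x,\lambda(x))$, and we join it to the two members of the corresponding pair. Eliminating the consumers leaves a forest of stars centered at label vertices. So we are in the Yes case.

Conversely, suppose that $\Gamma$ has treewidth at most $j$ and refuses fewer than $|E|/4$ requests. For each consumer whose requests are all granted, choose an option $(x,a)$ such that the consumer is adjacent to both $x$ and $w(x,a)$. Contract the consumer into $x$, and record $a$ in a set $S_x$. In the resulting minor, $x$ has at least $|S_x|$ neighbors among the label vertices. By (2), at most $|E|/(4d)$ vertices $x$ have $|S_x|>j$.

Hence for at least half of the edges $uv$ we have $|S_u|,|S_v|\le j$, and all requests of all consumers of $uv$ are granted. For such an edge, consider the consumer with $J=[q]\setminus S_v$. Its chosen option cannot have the form $(v,b)$, so some $a\in S_u$ has $\pi_{uv}(a)\in S_v$. Drawing each label uniformly from $S_x$, when this set is non-empty, satisfies at least $|E|/(2j^2)>\sigma|E|$ edges in expectation. The lemma follows with $\gamma=8^{-q}/4$. $\square$

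### 2.2 Replacing names by sizes

Each request will be named by a set of logarithmically many *levels*. Geometrically separated scales have been used in hardness proofs for scheduling [12], and codes of logarithmic length in hardness proofs for geometric problems [13]. The sets we need come from the usual greedy Gilbert–Varshamov construction.

**Lemma 2.** *Fix $0<\theta<1$, and let $b=\lceil4^{1/\theta}\rceil$. Given $M\ge2$, let $\ell=\lceil\log_2M\rceil$. In time polynomial in $M$ we can find $M$ subsets of $[b\ell]$, each of size $\ell$, any two of which share at most $\theta\ell$ elements.*

*Proof.* The fraction of words in $[b]^\ell$ that agree with a given word in more than $\theta\ell$ positions is at most $2^\ell b^{-\theta\ell}\le2^{-\ell}\le1/M$. So a greedy search through these polynomially many words finds $M$ words with pairwise agreement at most $\theta\ell$. Regard each word as its set of (position, letter) pairs. $\square$

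Take a $\Delta$-bounded list instance, and give its requests sets $I_e$ as in Lemma 2. The constant $\theta$ and an integer constant $m$ will be chosen in Lemma 4. Let $K=m+1$. The colors are the pairs $(t,p)\in[m]\times[j+1]$, so that $c=m(j+1)$.

A *block* of level $i$ is a tree whose root has $m$ children, called *arms*, one of each *kind* $t\in[m]$. We say that the block and its arms have *size* $K^i$, and that all its vertices have level $i$. There are two sorts of blocks.

1. In a *plug*, the arm of kind $t$ has $K^i$ uncolored leaves, called *pins*. Each of them demands all the colors $(t,1),\dots,(t,j+1)$.
2. In a *socket*, the arm of kind $t$ has $K^i$ leaves of each of the colors $(t,1),\dots,(t,j+1)$. These leaves are called *holes*, and they are the only colored vertices.

The trees of $B$ are rooted at the consumers and suppliers. For each request $e$ and each $i\in I_e$, hang $K^{b\ell-i}$ plugs of level $i$ from $R_e$, and hang the same number of sockets of level $i$ from every supplier in $L_e$. These blocks *belong to* $e$. Each demand has weight one. The weight of an edge is the number of pins and holes whose path to the root of their tree uses it.

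A request owns $mK^{b\ell}$ pins at each of its levels, so the total number of pins is $\Pi=M\ell mK^{b\ell}$. This is polynomial in $M$. There are at most $\Delta(j+1)\Pi$ holes, and every leaf has depth three, so $W=O(\Pi)$. If $\nu_i$ is the number of blocks of level $i$, then

$$\sum_iK^i\nu_i\le(\Delta+1)\Pi/m.\tag{3}$$

Now let $F$ be any graph on $V(B)$. Call a vertex *attached* if $F$ contains the whole path of $B$ from it to the root of its tree. For an attached vertex $v$, let $\langle v\rangle$ consist of $v$ and its attached descendants. This set is connected in $F$. Call an attached arm $x$ *exposed* if $F$ has an edge between $\langle x\rangle$ and $\langle x'\rangle$ for some attached arm $x'$ of the same kind and of higher level.

A block has $m$ arms, but small treewidth allows only about $j$ of them, on average, to be exposed. The next lemma makes this precise.

**Lemma 3.** *If $F$ has treewidth at most $j$, then the sizes of the exposed arms sum to at most $\Xi=2j(\Delta+1)\Pi/m$.*

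*Proof.* Fix a level $i$. Contract $\langle z\rangle$ for each attached block root $z$ of level $i$, contract $\langle x'\rangle$ for each attached arm $x'$ of level greater than $i$, and delete all other vertices. The contracted sets are disjoint, so we obtain a minor of $F$ with at most $\nu_i+m\sum_{i'>i}\nu_{i'}$ vertices.

Each exposed arm of level $i$ gives an edge of this minor. Different arms give different edges, because two arms of the same block have different kinds. Therefore the sizes of all exposed arms sum to at most

$$j\sum_iK^i\Big(\nu_i+m\sum_{i'>i}\nu_{i'}\Big)\le j\Big(1+\frac m{K-1}\Big)\sum_iK^i\nu_i.$$

Since $K-1=m$, the result follows from (3). $\square$

**Lemma 4.** *There are constants $c$ and $\varepsilon_0>0$, depending only on $j$, for which it is NP-hard to distinguish the following cases for a wiring instance with $c$ colors.*

- *Yes: some graph of treewidth at most two meets every requirement.*
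- *No: every graph of treewidth at most $j$ fails to meet requirements of total weight at least $\varepsilon_0W$.*

*Proof.* We apply the construction above to the instances of Lemma 1.

Suppose that $\Gamma$ has treewidth at most two and grants every request. For each $e$, choose a neighbor $C\in L_e$ of $R_e$. Match the plugs belonging to $e$ with the sockets belonging to $e$ at $C$, preserving levels. Within a matched pair, give each pin its own hole of each color it demands. Let $F$ be $B$ together with these pin–hole edges. Then $F$ meets every requirement.

Eliminate the unused sockets from the leaves upward. In each matched pair, eliminate the holes, the pins, the plug arms, the socket arms, the plug root and the socket root, in that order. Each vertex has two neighbors when its turn comes, and the pair leaves behind only the edge $R_eC$. What remains is a subgraph of $\Gamma$, so $F$ has treewidth at most two.

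Now suppose that the list instance is in the No case. Let $F$ have treewidth at most $j$, and let $\mu$ be the weight it fails to meet. By the choice of weights, at most $\mu$ pins and holes are unattached or have an unmet demand.

Obtain a minor $\Gamma$ of $F$ by contracting $\langle v\rangle$ for each consumer and supplier $v$ and deleting the other vertices. It has at most $(\Delta+1)M$ vertices, and so at most $j(\Delta+1)M$ edges. It refuses at least $\gamma M$ requests, which together own at least $\gamma\Pi$ pins.

Discard those of these pins that are unattached or have an unmet demand. For each remaining pin, fix $j+1$ neighboring holes, one of each demanded color. These holes hang from arms of the same kind as the arm of the pin. At least one of the following holds.

1. *One of the holes is attached and has higher level than the pin.* Then the arm of the pin is exposed. By Lemma 3 there are at most $\Xi$ such pins.

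2. *One of the holes is attached and has the same level $i$ as the pin.* Let the pin belong to $e$, and let the hole lie in a socket that belongs to $f$ and hangs from $C\in L_f$. Then $R_eC$ is an edge of $\Gamma$. Since $e$ is refused, $C\notin L_e$, and so $f\ne e$. Also $i\in I_e\cap I_f$. Each edge of $\Gamma$ gives at most $\Delta^2$ such pairs $(e,f)$, and each pair accounts for at most $\theta\ell mK^{b\ell}=\theta\Pi/M$ pins. So there are at most $j(\Delta+1)\Delta^2\theta\Pi$ such pins.

3. *Each of the holes is unattached or has lower level than the pin.* Those of its holes that are attached then hang from exposed arms. So the holes fixed for all such pins lie in a set of size at most $\mu+(j+1)\Xi$. By (2) there are at most $j\mu+j(j+1)\Xi$ such pins.

Adding the discarded pins, we get

$$\gamma\Pi\le(j+1)\mu+(j^2+j+1)\,\Xi+j(\Delta+1)\Delta^2\theta\,\Pi.$$

Choose $m$ large and $\theta$ small, in terms of $j,\Delta,\gamma$ only, so that each of the last two terms is at most $\gamma\Pi/4$. Then $\mu\ge\gamma\Pi/(2j+2)$. Since $W=O(\Pi)$, the lemma follows. $\square$

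## 3 Hardness of finding optimal thin models

We now turn an instance of Lemma 4 into a graphical model. By scaling the weights, we may assume that $W$ exceeds any given constant. The three models below have the same form.

The *core* consists of independent *hubs* $Z_1,\dots,Z_j$ and a variable $X_v$ for each $v\in V(B)$. The $X_v$ are conditionally independent given the hubs. The core has at most $2W+j\le3W$ variables. We also fix a set $A$ of at most $j-2$ hubs and an integer $r\ge6$.

A requirement of weight $w$ gets $rw$ further variables, its *witnesses*. All witnesses are conditionally independent given the core. The conditional law of a witness of the edge $uv$ depends only on $X_u$, $X_v$ and $A$. That of a witness of the demand $(v,\tau)$ depends only on $X_v$ and the hubs. The total number $n$ of variables satisfies $2n/3\le rW\le n$.

To obtain a graph for this distribution $P$, start from $B$, join the hubs to each other and to all the $X_v$, and join each witness to the variables on which it depends. This graph is triangulated, and its cliques have at most $j+2$ vertices. Thus, for any fixed $k>j$, we can add edges and present $P$ as a model over a $k$-tree.

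Call a set $S$ of variables *proper* for a witness if it contains $A\cup\{X_u,X_v\}$ for some pair $uv$ which, as an edge, would meet the requirement of that witness. The following lemma reduces the analysis to sets of at most $j+1$ variables.

**Lemma 5.** *Suppose there are numbers $\alpha,\beta,\kappa\ge0$, and a number $h_Y$ for each witness $Y$, such that for every set $S$ of at most $j$ variables:*

1. *$h_Y\le h(Y\mid S)\le h_Y+\alpha$ for each witness $Y\notin S$ for which $S$ is proper;*
2. *$h(Y\mid S)\ge h_Y+\beta$ for each witness $Y\notin S$ for which $S$ is not proper;*
3. *$|h(X\mid S)|\le\kappa$ for each core variable $X\notin S$.*

*Let $\Phi=\sum_Yh_Y-h(P)$. Then*

$$\begin{aligned}D_{|A|+2}(P)&\le\Phi+3\kappa W+\alpha rW&&\text{in the Yes case},\\ D_j(P)&\ge\Phi-3\kappa W+\beta\varepsilon_0rW&&\text{in the No case}.\end{aligned}$$

*Proof.* In the Yes case, take a triangulated graph $F$ of treewidth at most two that meets every requirement. Join the members of $A$ to each other and to all the $X_v$, and leave the other hubs isolated. Append the witnesses, giving each a proper clique of size $|A|+2$ as its set of earlier neighbors. The result is triangulated and has treewidth at most $|A|+2$, and (1) gives the first bound.

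In the No case, let $H$ be any triangulated graph of treewidth at most $j$, ordered as in (1). Let $F$ be the subgraph induced by the $X_v$. If $\mathrm{pa}(Y)$ is proper for $Y$, then $F$ meets the requirement of $Y$, because $\mathrm{pa}(Y)$ is a clique. So $\mathrm{pa}(Y)$ fails to be proper for at least $\varepsilon_0rW$ witnesses, and (1) gives the second bound. $\square$

### 3.1 Discrete models: treewidth two against treewidth $k-1$

As in Srebro's reduction [4], we reward a clique by slightly biasing a parity. Each witness $Y$ takes the values $\pm1$, with $\mathbb E[Y\mid\text{core}]=\rho T$. Here $0<\rho\le1/2$ is a rational constant, and the *signal* $T$ is a function of the core with $|T|\le1$. For a set $S$ of variables, let $S_0$ be the set of its core members, and put

$$\psi(S)=\mathbb E\big[\,\mathbb E[T\mid S_0]^2\big].$$

When $\rho$ is small, witnesses are of little use in predicting one another.

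**Lemma 6.** *There is a constant $c'$, depending only on $j$, such that whenever $|S|\le j$ and $Y\notin S$,*

$$\big|\,h(Y\mid S)-\ln2+\tfrac12\rho^2\psi(S)\,\big|\le c'\rho^3.$$

*Proof.* By Bayes' rule, observing the witnesses in $S$ multiplies the probability of each core configuration given $S_0$ by a factor between $\big(\frac{1-\rho}{1+\rho}\big)^j$ and its inverse. Hence $\mathbb E[Y\mid S]=\rho\,\mathbb E[T\mid S]=\rho\,\mathbb E[T\mid S_0]+O(\rho^2)$, uniformly in the observed values. A sign with mean $x$, where $|x|\le1/2$, has entropy $\ln2-x^2/2+O(x^4)$. Substitute and take expectations. $\square$

**Theorem 1.** *For every $k\ge3$ there are an integer $s$ and an $\varepsilon>0$ such that the following holds for every $0<\delta<1$. Given a model over a $k$-tree with $n$ variables, each taking at most $s$ values, it is NP-hard to distinguish $D_2(P)\le n^\delta$ from $D_{k-1}(P)\ge\varepsilon n$.*

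*Proof.* Let $j=k-1$, $A=\emptyset$ and $s=2^c$. Each hub $Z_i=(Z_{i,\tau})_{\tau\in[c]}$ is uniform on $\{\pm1\}^c$, and we put $f_\tau=\prod_iZ_{i,\tau}$. Let the $\xi_v$ be further independent fair signs. Set $X_v=\xi_v$ if $v$ is uncolored, and $X_v=(\xi_v,f_\tau)$ if $v$ has color $\tau$. The signal is $\xi_u\xi_v$ for the edge $uv$, and $\xi_vf_\tau$ for the demand $(v,\tau)$.

A proper set determines the signal. So condition 1 of Lemma 5 holds with $h_Y=h(Y\mid\text{core})$ and $\alpha=0$, and proper sets have $\psi(S)=1$.

Let $S$ be a set of at most $j$ variables that is not proper. Suppose first that $S$ omits $X_v$, where $v$ is an endpoint of the edge or the vertex making the demand. Then $\xi_v$ is independent of $S_0$ and the other factors of $T$ taken together, so $\psi(S)=0$. The only other possibility is that the requirement is a demand $(v,\tau)$, that $X_v\in S$, and that $S$ contains no variable of color $\tau$. Then $S$ omits some hub $Z_i$, and the same argument applied to $Z_{i,\tau}$ gives $\psi(S)=0$. By Lemma 6, condition 2 holds with $\beta=\rho^2/4$ once $\rho$ is small enough.

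Condition 3 holds with $\kappa=\ln s$, and $\Phi=-h(\text{core})$ lies between $-3\kappa W$ and $0$. Take $r=W^{\lceil2/\delta\rceil}$. For large $W$, Lemma 5 gives $D_2(P)\le3\kappa W\le n^\delta$ in the Yes case. In the No case it gives $D_{k-1}(P)\ge\beta\varepsilon_0rW-6\kappa W\ge\beta\varepsilon_0n/3$. $\square$

In particular, unless P = NP, no polynomial time algorithm for these models always returns a graph of treewidth at most $k-1$ with divergence at most $n^{1-\delta}D_2(P)+\varepsilon n/2$. This follows by applying the theorem with $\delta/2$.

### 3.2 Binary models

With binary variables and $j=2$, the hubs have only four joint states, while Lemma 4 needs many colors. We therefore let a color be a conditional distribution given two hubs. We place these distributions on a circle, so that each is more strongly correlated with itself than with any other.

**Theorem 2.** *For all $2\le j<k$ there is an $\varepsilon>0$ with the following property. Given a strictly positive model over a $k$-tree with $n$ binary variables, it is NP-hard to estimate $D_j(P)$ within an additive $\varepsilon n$.*

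*Proof.* The hubs are fair signs. Let $A=\{Z_3,\dots,Z_j\}$, and let $Z_A$ be the product of its members, which is $1$ when $j=2$. Choose distinct rational points $(a_\tau,b_\tau)$, $\tau\in[c]$, on the unit circle, and put

$$g_\tau=\tfrac12Z_1Z_2+\tfrac14(a_\tau Z_1+b_\tau Z_2).$$

Then $|g_\tau|\le7/8$ and $\mathbb Eg_\tau=0$. Moreover

$$\mathbb E[g_\sigma g_\tau]=\tfrac14+\tfrac1{16}(a_\sigma a_\tau+b_\sigma b_\tau)\in\big[\tfrac3{16},\tfrac5{16}\big],$$

and the value $5/16$ is attained exactly when $\sigma=\tau$.

Let $X_v$ be a sign whose mean given the hubs is $0$ if $v$ is uncolored, and $g_\tau$ if $v$ has color $\tau$. The signal is $Z_AX_uX_v$ for the edge $uv$, and $Z_AX_vg_\tau$ for the demand $(v,\tau)$. All conditional probabilities are positive. We now compute $\psi(S)$ for $|S|\le j$.

For an edge, a proper set has $\psi(S)=1$. Any other set omits a member of $A\cup\{X_u,X_v\}$. The mean of that member given the rest of the core has absolute value at most $7/8$, so $\psi(S)\le49/64$.

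For a demand $(v,\tau)$, each member of $A\cup\{X_v\}$ is a fair sign independent of the rest of the core. As $\mathbb Eg_\tau=0$, it follows that $\psi(S)=0$ unless $S=A\cup\{X_v,X\}$ for one further core variable $X$. Since $X$ is a fair sign, $\mathbb E[g_\tau\mid X]=X\,\mathbb E[g_\tau X]$, and so $\psi(S)=\mathbb E[g_\tau X]^2$. This equals $0$ if $X$ belongs to an uncolored vertex, is at most $(1/4)^2$ if $X$ is $Z_1$ or $Z_2$, and equals $\mathbb E[g_\sigma g_\tau]^2$ if $X$ has color $\sigma$. Thus $\psi(S)=(5/16)^2$ for proper sets, and $\psi(S)$ is smaller for all other sets.

In both cases the proper sets share a value $\psi_Y$, and all other sets have $\psi(S)\le\psi_Y-\zeta$ for a constant $\zeta>0$ independent of $\rho$. By Lemma 6, the hypotheses of Lemma 5 hold with

$$h_Y=\ln2-\tfrac12\rho^2\psi_Y-c'\rho^3,\qquad\alpha=2c'\rho^3,\qquad\beta=\tfrac12\zeta\rho^2,\qquad\kappa=\ln2.$$

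Choose $\rho$ so that $\alpha\le\beta\varepsilon_0/4$, and then a constant $r$ so that $6\kappa\le\beta\varepsilon_0r/4$. As $|A|+2=j$, both bounds of Lemma 5 concern $D_j(P)$. The lower bound in the No case exceeds the upper bound in the Yes case by at least $\beta\varepsilon_0rW/2\ge\beta\varepsilon_0n/3$. Both bounds can be computed within $1$ in polynomial time. So an estimate with $\varepsilon=\beta\varepsilon_0/8$ distinguishes the two cases. $\square$

For binary variables, the gain over the independent model is at most $n\ln2$. So, unless P = NP, the constant factor approximation of [5] cannot be improved to a polynomial time approximation scheme, even for these inputs.

### 3.3 Gaussian models

Gaussians are singled out in [1] as a case in which the local divergences are easy to compute. Here the colors can be linear forms in general position.

**Theorem 3.** *For every $k\ge3$ and $\omega>1$ there is an $\varepsilon>0$ with the following property. Given a nondegenerate Gaussian model over a $k$-tree with $n$ scalar variables, it is NP-hard to distinguish $D_2(P)\le\varepsilon n/\omega$ from $D_{k-1}(P)\ge\varepsilon n$.*

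*Proof.* Let $j=k-1$ and $A=\emptyset$. The hubs and all the noise variables $\xi$ below are independent standard normals. Put $f_\tau=\sum_i\tau^{i-1}Z_i$. All minors of a Vandermonde matrix with distinct positive nodes are nonzero, so any $j$ of the forms $Z_1,\dots,Z_j,f_1,\dots,f_c$ are linearly independent. Let $0<\zeta\le1$ be a lower bound on the variance of any of these forms given any $j-1$ others.

Fix a rational $0<\eta\le1$. Set $X_v=\xi_v$ if $v$ is uncolored, and $X_v=f_\tau+\eta\xi_v$ if $v$ has color $\tau$. A witness is $Y=T+\xi_Y$, where $T=X_u+X_v$ for the edge $uv$, and $T=\eta(X_v+f_\tau)$ for the demand $(v,\tau)$. All signals have variance at most a constant $\Lambda$ independent of $\eta$. With $h_Y=\frac12\ln(2\pi e)$, we have

$$h(Y\mid S)=h_Y+\tfrac12\ln\big(1+\operatorname{Var}(T\mid S)\big).$$

A proper set has $\operatorname{Var}(T\mid S)\le\eta^4$, so we may take $\alpha=\eta^4/2$.

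For a set of at most $j$ variables that is not proper, there are the same two possibilities as in Theorem 1. In the first, $T$ contains, with coefficient at least $\eta$, some $\xi_v$ that occurs in no member of $S_0$. In the second, $S_0$ is determined by the noise variables $\xi_u$, $u\in V(B)$, and at most $j-1$ forms other than $f_\tau$. Either way, $\operatorname{Var}(T\mid S_0)\ge\zeta\eta^2$.

It remains to account for the witnesses in $S$. Let $T_1,T_2,\dots$ be their signals, let a tilde denote the residual after regression on $S_0$, and let $\|\cdot\|$ be the $L^2$ norm. Then

$$\operatorname{Var}(T\mid S)=\min_\lambda\Big(\big\|\tilde T-\textstyle\sum_i\lambda_i\tilde T_i\big\|^2+|\lambda|^2\Big).$$

For every $\lambda$ we have $\|\tilde T\|\le\|\tilde T-\sum_i\lambda_i\tilde T_i\|+|\lambda|\sqrt{j\Lambda}$. The Cauchy–Schwarz inequality now gives $\operatorname{Var}(T\mid S)\ge\operatorname{Var}(T\mid S_0)/(1+j\Lambda)$. So we may take $\beta=\frac12\ln\big(1+\zeta\eta^2/(1+j\Lambda)\big)$. Choose $\eta$ small enough that $\alpha\le\beta\varepsilon_0/(4\omega)$.

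The covariance matrix of any set of at most $j+1$ variables is nonsingular, and belongs to a finite family independent of the instance. So condition 3 of Lemma 5 holds for a constant $\kappa$. By the chain rule, $-\Phi=h(\text{core})$ is a sum of at most $3W$ terms, each equal to $\frac12\ln(2\pi e)$ or $\frac12\ln(2\pi e\eta^2)$. Enlarging $\kappa$, we may assume $|\Phi|\le3\kappa W$.

Finally, choose a constant $r$ with $6\kappa\le\beta\varepsilon_0r/(4\omega)$. Lemma 5 gives $D_2(P)\le\beta\varepsilon_0n/(2\omega)$ in the Yes case, and $D_{k-1}(P)\ge\frac34\beta\varepsilon_0rW\ge\beta\varepsilon_0n/2$ in the No case. $\square$

## 4 Conclusions

Restricting attention to subgraphs can cost a divergence linear in $n$. Theorems 1–3 show that, unless P = NP, every polynomial time method incurs a linear excess on some inputs, for every fixed target treewidth between two and $k-1$. The hard models are simple: their local conditional distributions come from a fixed finite list, and deleting the hubs and the witnesses from their defining graph leaves a forest of depth three. The instance is stored entirely in the numbers of repeated subtrees.

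The results have some limits. They concern the direction $D(P\|Q)$ and approximations without auxiliary variables, and the constants $\varepsilon$ are very small. The gap of $n^\delta$ against $\varepsilon n$ is proved only for a large constant alphabet, and we do not know whether it holds for binary variables. The construction also uses vertices of unbounded degree, so it leaves open the case in which $G$ has both bounded treewidth and bounded degree.
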